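# Optimal Bounded Open-Loop Inputs for Linear System Identification Can Be Aperiodic

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the amplitude-limited input that identifies a linear system fastest can be taken periodic. We consider stable single-input systems with Gaussian noise, and their problem-specific PAC sample complexity in the limit of high accuracy and then high confidence. For scalar systems $x_{t+1}=ax_t+bu_t+w_t$ with $0<a<1$ and $b>0$, we solve the design problem for every input interval. If the interval is not symmetric about zero, the optimal stationary open-loop input is unique, and it switches between the two endpoints according to a circle rotation. With feedback, a threshold rule is optimal and strictly better. If in addition $(1-a^2)u^2<1$ on the interval, the rotation is irrational for a nowhere dense set of gains $b$ of positive measure. No periodic input, mixture of periodic inputs or finite-state Markov source is then optimal. For symmetric intervals, a two-state Markov input is optimal in the scalar case. However, when the amplitude is large enough, aperiodic open-loop optima return on a set of systems of positive measure in every dimension $d\ge7$.

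## I. Introduction

The time needed to identify a dynamical system depends on how the system is excited. Under a constraint on the input power, the structure of optimal experiments is classical: finitely many sinusoids suffice [2]. Actuators, however, are usually limited in amplitude, and their range need not be centered at zero. A heater or a pump only accepts nonnegative inputs.

Jedra and Proutiere [1] showed that identifying $x_{t+1}=Ax_t+Bu_t+w_t$ with accuracy $\epsilon$ and confidence $1-\delta$ requires a time $\tau$ such that
$$
\lambda_{\min}\Big(\mathbb E\sum_{t<\tau}z_tz_t^\top\Big)\ge\frac1{2\epsilon^2}\log\frac1{2.4\delta},\qquad z_t=(x_t,u_t).
$$
They proposed to select the input by maximizing the left-hand side. For scalar systems with bounded inputs, they suggested a constant input of maximal amplitude for telling two systems apart, and evaluated their bound for that input. This raises a structural question. *If a constant input is not optimal for identification, is some periodic input, or at least some input with finite memory?*

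In this paper, we show that the answer can be negative on a set of systems of positive measure, already in dimension one. Optimality refers to the exact leading constant of the sample complexity as $\epsilon\to0$ and then $\delta\to0$. As in [1], the experiment may be tuned to the nominal system.

We first treat scalar systems with $0<a<1$, $b>0$ and an asymmetric interval $[u_-,u_+]$, where $|u_-|<u_+$. We establish (Theorem 1) that the stationary open-loop inputs whose information matrix cannot be improved are exactly
$$
u_t=u_-+(u_+-u_-)\big(\lfloor(t+1)p+\phi\rfloor-\lfloor tp+\phi\rfloor\big),\qquad p\in[\tfrac12,1],
$$
with a uniform phase $\phi$. Exactly one duty cycle $p$ is optimal. When $(1-a^2)u_+^2<1$, it is rational on an open dense set of gains $b$, and irrational on a set of positive measure (Theorem 2). We also solve the problem with feedback (Theorem 3) and with a symmetric interval (Proposition 4).

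We then return to the constraint $[-u,u]$ used in [1]. For $d\ge7$ and large $u$, every optimal open-loop input is aperiodic for a set of stable systems of positive measure (Theorem 4).

## II. Related work

Sample complexity guarantees for active identification have mostly been derived under power constraints. Periodic excitations are analyzed in [3], [4]. Centered random excitations are analyzed in [5], with bounds that match up to multiplicative factors.

Amplitude constraints have mainly been treated numerically. For symmetric bounds, Manchester [6] gives a semidefinite relaxation that is accurate within a factor $2/\pi$. The methods of [7], [8] optimize over Markov inputs of fixed memory. We are not aware of earlier exact solutions for asymmetric intervals, or of a proof that finite memory can fail to attain the optimum.

The sequences displayed above are the *mechanical words* of Morse and Hedlund [9], called Sturmian when $p$ is irrational. That they minimize convex interactions is due to Hubbard [10] and Hajek [11], and Proposition 2 is a version of their result. Such words also arise for the joint spectral radius [13] and, together with threshold policies, in the scheduling of Kalman filter measurements [14].

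In the lattice gas of Bak and Bruinsma [12], the criterion is linear, and aperiodic ground states occur only on a null set of parameters. Here the curvature of $\lambda_{\min}$ gives them positive measure. Finally, Proposition 1 follows standard local asymptotic arguments. We include it because the bound of [1] does not give the exact constant.

## III. Problem formulation

We consider the system
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,
$$
where $x_t\in\mathbb R^d$, the $w_t$ are i.i.d. $\mathcal N(0,I_d)$, and $A$ has spectral radius less than one. The scalar input lies in $\mathcal U=[u_-,u_+]$, of length $\Delta>0$. By a change of signs we assume $|u_-|\le u_+$. We call $\mathcal U$ *asymmetric* if this inequality is strict.

A *feedback* policy selects $u_t$ using the observations up to $x_t$. An *open-loop* policy ignores the observations. Both may randomize.

Let $\theta=[A\ B]$. Following [1], a policy together with an estimator is $(\epsilon,\delta)$-locally-stable in $\theta$ from time $\tau$ if
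$$
\mathbb P_{\theta'}(\|\hat\theta_t-\theta'\|_F\le\epsilon)\ge1-\delta\quad\text{whenever }t\ge\tau\text{ and }\|\theta'-\theta\|_F\le3\epsilon .
$$
We denote by $\tau^{\rm ol}$ and $\tau^{\rm fb}$ the smallest such times achievable in the two classes. We write
$$
\tau\simeq\frac{2\log(1/\delta)}{\epsilon^2\Lambda}\tag{1}
$$
when the lower and upper limits of $\epsilon^2\tau/\log(1/\delta)$ as $\epsilon\to0$ both tend to $2/\Lambda$ as $\delta\to0$.

A stationary open-loop *design* is the law of a stationary process $(u_t)_{t\in\mathbb Z}$ in $\mathcal U$. This includes periodic inputs with a uniform phase, and their mixtures, which represent time sharing. A stationary feedback design is a law of $(x,u)$ such that $Ax+Bu+w$, with $w$ independent, is distributed as $x$.

In both cases, let $M=\mathbb E[zz^\top]$ be the steady-state information matrix, where $z=(x,u)$. Each set of designs is convex and weakly compact, and the state has bounded fourth moments. Hence $M$ is affine and continuous in the design. A design is *optimal* if it maximizes $\lambda_{\min}(M)$ in its class. The maxima are denoted by $\Lambda^{\rm ol}$ and $\Lambda^{\rm fb}$. They are positive, as i.i.d. inputs show.

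## IV. Sample Complexity and Stationary Designs

### A. Change-of-measure Argument

Fix one of the two classes, with optimal value $\Lambda$. A unit vector $v$ is a *certificate* if $v^\top Mv\le\Lambda$ for all designs in the class. Every optimal design then maximizes $v^\top Mv$. If the smallest eigenvalue of an optimal matrix is simple, its eigenvector is a certificate, as one sees by differentiating $\lambda_{\min}$ along mixtures.

Let $v$ be a certificate and $Z_T=\sum_{t<T}(v^\top z_t)^2$. We claim that for every $\eta>0$, uniformly over all policies of the class, stationary or not,
$$
\mathbb P_\theta\big(Z_T>T(\Lambda+\eta)\big)\to0.\tag{2}
$$
In open loop, condition on the input. Repeating $u_0,\dots,u_{T-1}$ periodically defines a design, so by stability the conditional mean of $Z_T$ is at most $T\Lambda+O(1)$. Its conditional variance is $O(T)$, and (2) follows.

With feedback, the empirical measures of $(z_t)_{t<T}$ have bounded expected fourth moments. They are therefore tight for the quadratic Wasserstein distance. For bounded Lipschitz $g$, the average of the martingale differences $g(x_{t+1})-\mathbb E[g(x_{t+1})\mid z_t]$ tends to zero. Thus every limit in distribution of the empirical measures is almost surely a stationary design, which gives (2).

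Suppose now that $\tau\le n/\epsilon^2$ along a sequence $\epsilon\to0$. Fix $\eta\in(0,1)$ and set
$$
T=\lceil n/\epsilon^2\rceil,\qquad \epsilon'=(1+\eta)\epsilon,\qquad K=(1+\eta)^2n(\Lambda+2\eta).
$$
Replacing $v$ by $-v$ if needed, the event $\mathcal E=\{e_1^\top(\hat\theta_T-\theta)v\le0\}$ has probability at least $1/2$ under $\theta$. Under $\theta'=\theta+\epsilon'e_1v^\top$, it has probability at most $\delta$. The log-likelihood ratio is
$$
\log\frac{d\mathbb P_\theta}{d\mathbb P_{\theta'}}=\frac{\epsilon'^2}2Z_T-\epsilon'\sum_{t<T}(v^\top z_t)\,e_1^\top w_t .
$$
Apply Chebyshev's inequality to the martingale term, stopped before $\epsilon'^2Z_t$ exceeds $K$. With (2), this shows that the ratio exceeds $K/2+2\sqrt K$ with probability at most $1/4+o(1)$. Hence $\delta\ge\frac14e^{-K/2-2\sqrt K}$. Letting $\eta\to0$ and then $\delta\to0$ yields $n\Lambda\ge(2-o(1))\log(1/\delta)$.

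Conversely, suppose that a policy satisfies
$$
\frac1T\sum_{t<T}z_tz_t^\top\to M\quad\text{in }\mathbb P_{\theta'}\text{-probability, as }T\to\infty,\ \theta'\to\theta,\tag{3}
$$
with $\lambda_{\min}(M)=\Lambda$. By the martingale central limit theorem [15], the scaled least squares error $\sqrt T(\hat\theta_T-\theta')$ converges along any such sequence to a matrix with independent $\mathcal N(0,M^{-1})$ rows. So $\tau\le\lceil n/\epsilon^2\rceil$ for small $\epsilon$, as soon as $n\Lambda$ exceeds the $(1-\delta)$-quantile of $\chi^2_{d(d+1)}$. This quantile is $(2+o(1))\log(1/\delta)$. We have proved:

**Proposition 1.** *If a class admits a certificate, and one of its policies satisfies (3) with an optimal matrix $M$, then its sample complexity satisfies (1).*

The same argument, applied to a single policy satisfying (3), gives the constant $2/\lambda_{\min}(M)$ for that policy. A suboptimal matrix thus costs a factor strictly larger than one in samples. By stability, (3) holds for every open-loop input whose empirical autocorrelations converge to constants. This covers all the optimal open-loop inputs exhibited below.

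### B. Mechanical Words

The *mechanical word* of density $p\in[0,1]$ is the stationary process
$$
\xi_t=\lfloor(t+1)p+\phi\rfloor-\lfloor tp+\phi\rfloor,\qquad\phi\text{ uniform on }[0,1).
$$
Let $\xi$ be any stationary $\{0,1\}$-valued process with mean $p$, and let $N_L=\xi_0+\dots+\xi_{L-1}$. Let $\varphi_L$ be strictly convex on $\{0,\dots,L\}$, with piecewise linear interpolation $\bar\varphi_L$. Jensen's inequality gives $\mathbb E\varphi_L(N_L)\ge\bar\varphi_L(Lp)$, with equality if and only if $|N_L-Lp|<1$ almost surely. The mechanical word achieves equality for every $L$.

Conversely, assume equality for every $L$. Put $H_0=0$, $H_{t+1}-H_t=\xi_t$ and $\phi=\sup_{t\in\mathbb Z}(H_t-tp)$. Any two of the numbers $H_t-tp$ differ by less than one, so $H_t\le tp+\phi\le H_t+1$. A time shift adds $p$ to $\phi$ modulo one. If $p$ is irrational, $\phi$ is therefore uniform. If $p=j/q$ in lowest terms, the supremum is attained and $\phi$ is uniform on $\{0,1/q,\dots,(q-1)/q\}$. In both cases $H_t=\lfloor tp+\phi\rfloor$ almost surely, and $\xi$ has the mechanical law.

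Since $p\mapsto\bar\varphi_L(Lp)$ has its corners exactly at the multiples of $1/L$, summing over $L$ gives:

**Proposition 2.** *If $\max|\varphi_L|$ decays exponentially in $L$, then*
$$
\sum_L\mathbb E\varphi_L(N_L)\ge S(p):=\sum_L\bar\varphi_L(Lp),
$$
*with equality if and only if $\xi$ is mechanical. The function $S$ is strictly convex, is differentiable at every irrational, and has a corner at every rational in $(0,1)$.*

For irrational $p$, the mechanical word is not a mixture of periodic sequences. Nor is it a function of a finite-state Markov chain. Indeed, a cycle of the chain could be repeated arbitrarily often with positive probability, contradicting $|N_L-Lp|<1$.

### C. Dependence on the System

The next argument is the source of our positive-measure statements. Consider open-loop designs indexed by $p$ in a compact interval, with matrices $M(p,\theta)$. Here $\theta$ may denote all of the system parameters or only some of them. We make three assumptions near a point $\theta_0$:

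- (a) $M$ and $\nabla_\theta M$ are Lipschitz in $p$, uniformly in $\theta$.
- (b) For each $\theta$, exactly one member $p^\star(\theta)$ of the family is optimal among all open-loop designs.
- (c) The smallest eigenvalue of $M(p^\star(\theta_0),\theta_0)$ is simple, and for some $\kappa>0$ its unit eigenvector $v_0$ satisfies $\|(M(p,\theta_0)-M(p',\theta_0))v_0\|\ge\kappa|p-p'|$ for all $p,p'$.

Write $F=\lambda_{\min}(M)$. By uniqueness, $p^\star$ is continuous. So (c) persists near $\theta_0$, with constant $\kappa/2$, for the eigenvector $v$ at $(p^\star(\theta),\theta)$.

Fix $\theta$ and $p$, and set
$$
e=F(p^\star)-F(p),\qquad D=M(p)-M(p^\star),\qquad Y=M(p)-F(p)I\succeq0 .
$$
Since $v$ is a certificate, $v^\top Dv\le0$. Hence
$$
\|Dv+ev\|^2=\|Yv\|^2\le\|Y\|\,v^\top Yv\le\|Y\|\,e .
$$
As $e$ and $Y$ are bounded, $\|Dv\|\le C\sqrt e$. By (c), $e\ge\kappa'|p-p^\star|^2$ for some $\kappa'>0$.

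Apply this at two points $\theta,\theta'$, with $p=p^\star(\theta)$ and $p'=p^\star(\theta')$, and add:
$$
2\kappa'|p-p'|^2\le[F(p,\theta)-F(p',\theta)]-[F(p,\theta')-F(p',\theta')]\le C|p-p'|\,\|\theta-\theta'\|.
$$
The last step holds because $\nabla_\theta F=v^\top(\nabla_\theta M)v$ is Lipschitz in $p$ near a simple eigenvalue. Thus $p^\star$ is Lipschitz near $\theta_0$.

The gradient of a Lipschitz function vanishes almost everywhere on each level set. If $p^\star$ were rational almost everywhere on a ball, it would therefore be constant there. We obtain:

**Proposition 3.** *Under (a)–(c), either $p^\star$ is constant near $\theta_0$, or it is irrational on a set of positive Lebesgue measure.*

## V. Optimal Inputs for Scalar Systems

Throughout this section, $x_{t+1}=ax_t+bu_t+w_t$ with $0<a<1$ and $b>0$. We set $\gamma=1/(1-a^2)$.

### A. Reducing the Problem

For a design of either class, let $r=\mathbb Eu^2$ and $c=\mathbb Exu$. Stationarity gives $\mathbb Ex^2=\gamma(1+b^2r+2abc)$. Comparing entries, we find
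$$
M=\gamma e_1e_1^\top+(r-\beta)\,g_+g_+^\top+\beta\,g_-g_-^\top,\tag{4}
$$
where
$$
g_+=\Big(\frac b{1-a},1\Big),\qquad g_-=\Big(\frac{-b}{1+a},1\Big),\qquad\beta=\frac{1-a^2}2\Big(\frac r{1-a}-\frac cb\Big).
$$
With $m_\pm=(v^\top g_\pm)^2$, this reads
$$
v^\top Mv=\gamma v_1^2+m_+r+(m_--m_+)\beta.\tag{5}
$$

Both classes admit a certificate. We only need to check this when an optimal matrix equals $\Lambda I$. By the minimax theorem, that matrix maximizes $\operatorname{tr}(WM)$ for some $W\succeq0$ of unit trace. By (4), any unit $v$ with $(m_+,m_-)$ proportional to $(g_+^\top Wg_+,g_-^\top Wg_-)$ is then a certificate.

A constant input has $\beta=0$. Testing (4) in the direction orthogonal to $g_+$ shows that such an input satisfies
$$
\lambda_{\min}(M)\le\frac{\gamma}{1+b^2/(1-a)^2}.\tag{6}
$$

### B. Open-loop Inputs

Assume that $\mathcal U$ is asymmetric. In open loop, $c=b\sum_{k\ge1}a^{k-1}\mathbb Eu_0u_k$, and hence
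$$
\beta=\frac{1-a^2}4\sum_{k\ge1}a^{k-1}\,\mathbb E(u_0-u_k)^2\ge0 .
$$
Round each $u_t$ independently to $u_-$ or $u_+$, preserving its conditional mean. This adds uncorrelated white noise to the input. It increases $M$ by a positive definite matrix, unless the input was already binary.

So let $u_t=u_-+\Delta\xi_t$, with $\xi$ binary of mean $p$. Then $r=r(p):=u_-^2+p(u_+^2-u_-^2)$, which is strictly increasing. The identity $\mathbb E\binom{N_L}2=\sum_{1\le k<L}(L-k)\mathbb E\xi_0\xi_k$ implies
$$
\sum_{k\ge1}a^{k-1}\mathbb E\xi_0\xi_k=(1-a)^2\sum_{L\ge2}a^{L-2}\,\mathbb E\binom{N_L}2 .
$$
Proposition 2 therefore yields
$$
\beta\le\beta(p):=\frac{(1-a^2)\Delta^2}2\Big[\frac p{1-a}-(1-a)^2\sum_{L\ge2}a^{L-2}\sum_{j\ge1}(Lp-j)_+\Big],
$$
with equality exactly for the mechanical word. We call the corresponding input the *mechanical input* with duty cycle $p$, and denote its matrix by $M(p)$.

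The function $\beta(p)$ is strictly concave and vanishes at $0$ and $1$. Exchanging the two symbols shows that it is symmetric about $1/2$, where it has a corner. On $[1/2,1]$, it thus decreases with slope bounded away from zero.

Take a binary input with duty cycle $p_0$ and value $\beta_0\in[0,\beta(p_0)]$. There is a unique $p\in[1/2,1]$ with $\beta(p)=\beta_0$, and it satisfies $p\ge p_0$. By (4),
$$
M(p)-M=(r(p)-r(p_0))\,g_+g_+^\top\succeq0 .
$$
This difference vanishes only if the input was already mechanical with $p_0\ge1/2$. Moreover, the matrices $M(p)$, $p\in[1/2,1]$, are pairwise incomparable, since $r-\beta$ increases while $\beta$ decreases.

Finally, every optimal design maximizes (5) for a fixed certificate. If $m_->m_+$, the design is mechanical, and its duty cycle is the unique maximizer of $m_+r(p)+(m_--m_+)\beta(p)$, which lies in $[1/2,1]$. If $m_-\le m_+$, then $m_+>0$, and the only maximizer is the constant input $u_+$, that is, $p=1$. With Proposition 1, we have established the following theorem.

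**Theorem 1.** *Let $0<a<1$, $b>0$, and let $\mathcal U$ be asymmetric.*

1. *The matrix of an open-loop design is maximal in that class for the semidefinite order if and only if the design is a mechanical input with $p\in[1/2,1]$.*
2. *The optimal open-loop design is unique. It is the mechanical input with duty cycle $p^\star=\arg\max_{p\in[1/2,1]}\lambda_{\min}(M(p))$.*
3. *The sample complexity $\tau^{\rm ol}$ satisfies (1) with $\Lambda^{\rm ol}=\lambda_{\min}(M(p^\star))$.*

### C. The Optimal Duty Cycle

We now assume in addition that $\gamma>u_+^2$, and let $b$ vary. The functions $r(p)$ and $\beta(p)$ do not depend on $b$. Since $\mathbb Ex^2\ge\gamma>r$, the eigenvalue $F(p,b)=\lambda_{\min}(M(p,b))$ is always simple, and its eigenvector is analytic in $b$.

The continuous function $p^\star(b)$ is not constant. As $b\to0$, $F(p,b)\to r(p)$ uniformly, so $p^\star\to1$. As $b\to\infty$, $F(1,b)\to0$ by (6). On the other hand, $F(1/2,b)$ stays bounded away from zero, because the weights $r-\beta=(u_++u_-)^2/4$ and $\beta=\Delta^2/4$ in (4) are both positive. So $p^\star<1$ for large $b$.

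Conditions (a) and (b) hold on $[1/2,1]$ by (4) and Theorem 1. Condition (c) holds because $g_+,g_-$ are linearly independent and both weights in (4) have slopes bounded away from zero. Proposition 3 thus applies at any point where $p^\star$ is not locally constant.

It remains to locate the rational values. Fix $p\in(1/2,1)$, and let $v$ be the eigenvector for $F(p,b)$. The function $\psi(p')=v^\top M(p',b)v$ has the same one-sided derivatives at $p$ as $F$, namely
$$
\partial^\pm F=m_+r'+(m_--m_+)\beta'_\pm(p).
$$
If $m_->m_+$, then $\psi$ is concave. Otherwise its slope on $[1/2,1]$ is at least $m_+r'>0$. When $p\ne p^\star$, we also have $\psi(p^\star)\ge F(p^\star,b)>\psi(p)$. In either case, it follows that
$$
p\ne p^\star(b)\ \Longrightarrow\ \partial^+F\text{ and }\partial^-F\text{ are nonzero, with the sign of }p^\star(b)-p.\tag{7}
$$

Consider any interval of gains. Suppose first that $p^\star$ equals an irrational $p$ throughout this interval. Then $\partial_pF(p,\cdot)$ vanishes there, and hence on $(0,\infty)$ by analyticity. By (7), $p^\star$ would be constant, which is false.

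Suppose next that $p^\star(b_1)<p<p^\star(b_2)$ for two gains in the interval and a rational $p$. By (7), $\partial^+F+\partial^-F$ vanishes at some intermediate gain. There $m_->m_+$, and the corner of $\beta$ gives $\partial^-F>0>\partial^+F$. These inequalities persist for nearby gains, where (7) forces $p^\star=p$. Every interval thus contains a subinterval on which $p^\star$ is a rational constant. We have proved:

**Theorem 2.** *Let $\mathcal U$ be asymmetric, $0<a<1$ and $(1-a^2)u_+^2<1$. Then $p^\star(b)$ is continuous on $(0,\infty)$. It is rational and locally constant on an open dense set, and irrational on a set of positive Lebesgue measure. On the latter set, no periodic input, mixture of periodic inputs or finite-state Markov source is an optimal open-loop design.*

### D. Feedback Policies

Let $\mathcal U$ be asymmetric, and let $v$ be a certificate for the feedback class. We write
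$$
v^\top Mv=\gamma v_1^2+\mu r-\nu c,\qquad\mu=\gamma b^2v_1^2+v_2^2>0,\quad\nu=-2v_1(\gamma abv_1+v_2).
$$

We first show that $\nu>0$. Suppose not, and compare an optimal design with the constant input $u_+$. If $\nu<0$, the comparison gives $c\ge bu_+^2/(1-a)$. If $\nu=0$, it gives $r=u_+^2$, so the input is constant and the same inequality holds. Since $v$ is an eigenvector for $\Lambda^{\rm fb}$, we have $v_1=-kv_2$ with $k=(r-\Lambda^{\rm fb})/c\in(0,(1-a)/b]$. Then $\nu=2kv_2^2(1-\gamma abk)>0$, a contradiction.

Optimal designs therefore maximize $\mathbb E[\bar\mu u^2-xu]$, where $\bar\mu=\mu/\nu>0$. Define
$$
\bar V(y)=\mathbb EV(y+w),\qquad Q_V(x,u)=\bar\mu u^2-xu+\bar V(ax+bu),\qquad\mathcal TV(x)=\max_{u\in\mathcal U}Q_V(x,u).
$$
Let $\mathcal C$ be the set of convex, $u_+/(1-a)$-Lipschitz functions with $V(0)=0$ whose right derivative satisfies
$$
V'(y+b\Delta)-V'(y)\le\Delta\quad\text{for all }y.\tag{8}
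$$
For $V\in\mathcal C$, the function $\bar V$ is also convex and satisfies (8). So $Q_V$ is strictly convex in $u$, and only the endpoints can maximize it. Furthermore,
$$
\partial_x\big[Q_V(x,u_+)-Q_V(x,u_-)\big]\le-\Delta+a\Delta<0 .
$$
Hence there is a finite $\vartheta$ such that a maximizer, unique for $x\ne\vartheta$, is
$$
u(x)=u_+\ \text{ if }x<\vartheta,\qquad u(x)=u_-\ \text{ if }x\ge\vartheta.\tag{9}
$$

The function $\mathcal TV$ is convex, with right derivative $-u(x)+a\bar V'(ax+bu(x))$. This gives the Lipschitz bound. To check (8), put $y=ax+bu(x)$ and consider the increment of this derivative from $x$ to $x+b\Delta$. If the action is the same at both points, the increment is
$$
a\big[\bar V'(y+ab\Delta)-\bar V'(y)\big]\le a\Delta.
$$
If the action changes, it is
$$
\Delta+a\big[\bar V'(y-(1-a)b\Delta)-\bar V'(y)\big]\le\Delta .
$$
Thus $V\mapsto\mathcal TV-\mathcal TV(0)$ maps $\mathcal C$ into itself. For locally uniform convergence, this map is continuous and the convex set $\mathcal C$ is compact. The Schauder–Tychonoff theorem provides $V\in\mathcal C$ and a constant $g$ with $\mathcal TV=V+g$.

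For any stationary design, we now have
$$
\mathbb E[\bar\mu u^2-xu]=g-\mathbb E\big[\mathcal TV(x)-Q_V(x,u)\big]\le g .
$$
Since $x$ has a density, equality holds exactly when $u=u(x)$ almost surely. Under (9), the state is a Markov chain with Gaussian transitions and a contracting drift, so it has exactly one invariant law [16]. The optimal design is therefore unique.

The empirical measure argument of Section IV-A remains valid when $\theta'\to\theta$. Under (9), its limits are designs supported on the closed graph of $u(\cdot)$, so they equal the optimal design. This proves (3). Finally, under an open-loop design, $x$ has full support given $u$, so (9) fails. We conclude:

**Theorem 3.** *Let $0<a<1$, $b>0$, and let $\mathcal U$ be asymmetric. The optimal feedback design is unique and is a threshold rule (9). The sample complexity $\tau^{\rm fb}$ satisfies (1) with $\Lambda^{\rm fb}$, and $\Lambda^{\rm fb}>\Lambda^{\rm ol}$.*

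### E. Symmetric Intervals

Let $\mathcal U=[-u,u]$. Every design satisfies $e_2^\top Me_2\le u^2$. The unit vector $v\propto(1,-\gamma ab)$ has $\nu=0$, and gives
$$
v^\top Mv\le\ell:=\frac{1-a^2+b^2u^2}{(1-a^2)^2+a^2b^2},
$$
with equality for binary inputs.

If $\ell\ge u^2$, then $\gamma(1+b^2u^2)\ge u^2$, and independent fair signs give $\lambda_{\min}(M)=u^2$. If $\ell<u^2$, a binary input with $c=\gamma ab(u^2-\ell)$ satisfies $(M-\ell I)v=0$ and $M-\ell I\succeq0$. The symmetric two-state Markov chain with correlation $\alpha\in[0,1)$ has $c=bu^2\alpha/(1-a\alpha)$, which reaches this value. We obtain:

**Proposition 4.** *Let $0<a<1$, $b>0$ and $\mathcal U=[-u,u]$. Both $\tau^{\rm ol}$ and $\tau^{\rm fb}$ satisfy (1) with $\Lambda=\min(u^2,\ell)$, and a two-state Markov input is optimal.*

By (6), the constant input loses a factor that is unbounded as $u\to\infty$.

## VI. Symmetric Constraints in Higher Dimension

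We keep $\mathcal U=[-u,u]$ and take $d\ge7$. To a vector $v=(v_x,v_u)$ we associate the filter
$$
f(z)=\sum_{j\ge0}f_jz^j=v_u+z\,v_x^\top(I-zA)^{-1}B .
$$
If $f\ne0$, rounding shows that open-loop maximizers of $v^\top Mv$ have the form $u_t=u\sigma_t$ with $\sigma_t=\pm1$. For these inputs, with $r_k=\mathbb E\sigma_0\sigma_k$,
$$
v^\top Mv=\text{const}-2u^2\sum_{k\ge1}J_kr_k,\qquad J_k=-\sum_jf_jf_{j+k}.\tag{10}
$$
We build a kernel $J$ with aperiodic minimizers, realize it as the kernel of a certificate, and then perturb the system.

### A. An Energy with Aperiodic Minimizers

Let $y_t=(\sigma_t+\sigma_{t+1})/2$, and call $t$ a *repeat* if $y_t\ne0$. Two consecutive repeats have the same sign exactly when their distance is odd. Define
$$
\Pi_t=1-\sum_{i=0}^4y_{t+i}^2+18\sum_{i=0}^3y_{t+i}y_{t+i+1}-3\sum_{i=0}^2y_{t+i}y_{t+i+2}+\sum_{i=0}^1y_{t+i}y_{t+i+3}-2y_ty_{t+4}.
$$
If the window $[t,t+4]$ contains adjacent repeats, then $\Pi_t\ge1-5+18-9-2-2=1$. The remaining cases are:

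| Repeats in the window | none | one | two, distance 2 | two, distance 3 | two, distance 4 | three |
|---|---|---|---|---|---|---|
| $\Pi_t$ | 1 | 0 | 2 | 0 | 1 | 2 |

Thus $\Pi\ge0$, and $\Pi\equiv0$ exactly when all gaps between repeats equal 3 or 5. Up to a global sign, $\sigma$ is then a concatenation of the blocks $(++-)$ and $(++-+-)$. We call such words *legal*.

Let $|\Phi_k|\le C_0(4/5)^k$ for $k\ge0$, with $\Phi$ strictly convex on $k\ge1$. Consider the energy
$$
K\,\mathbb E\Pi_0+\sum_{k\ge0}\Phi_k\,\mathbb Ey_0y_k,\tag{11}
$$
and let $e^\star$ be its minimum over legal stationary inputs.

Cut a long trajectory at the times where $\Pi_t>0$. After discarding a bounded number of symbols per cut, only finite legal words remain. Repeating such a word of length $n$ periodically shows that its internal terms $\Phi_ky_ty_{t+k}$ sum to at least $ne^\star-C$. The other terms contribute a bounded amount per cut, since $\sum_k(k+1)|\Phi_k|<\infty$. The sum in (11) is therefore at least $e^\star-C'\,\mathbb P(\Pi_0>0)$, where $C'$ depends only on $C_0$. We fix $K>C'$, so that all minimizers are legal.

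Seen from a typical repeat (that is, under the Palm measure), a legal input has block lengths $3+2\xi_i$, where $\xi$ is stationary and binary with some mean $p$. Repeats have density $1/(3+2p)$ and share one sign. Hence (11) equals
$$
\frac{\Phi_0+\sum_{L\ge1}\mathbb E\,\Phi_{3L+2N_L}}{3+2p}.
$$
Call the input *$p$-coded* when $\xi$ is mechanical. By Proposition 2, the minimizers of (11) are exactly the $p$-coded inputs, where $p$ is the unique minimizer of $(\Phi_0+S(p))/(3+2p)$.

The correlations $r_k(p)$ of a $p$-coded input depend only on $p$, and $r_1(p)=2/(3+2p)-1$. Coupling two mechanical words through the same phase shows that $r_k$ is $O(k^2)$-Lipschitz in $p$.

We now take $\Phi_k=\rho^k$ for $k\ge1$, with $\rho=3/4$. A prescribed irrational $p$ is the minimizer when
$$
\Phi_0=\tfrac12(3+2p)S'(p)-S(p).
$$
This value is bounded, and continuous on the irrationals. We fix $C_0>1+\sup_p|\Phi_0|$.

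### B. Realizing the Energy

Since $4\mathbb Ey_0y_k=r_{k-1}+2r_k+r_{k+1}$, the energy equals $\text{const}+\sum_{k\ge1}J^0_kr_k$, with $J^0_k$ proportional to $\rho^k$ for $k\ge6$. For small $\eta>0$, the Fejér–Riesz theorem gives a real polynomial $P$ of degree at most 6 such that
$$
|P(z)|^2=|1-\rho z|^2\Big(1-\eta\sum_{k\ge1}J_k^0(z^k+z^{-k})\Big),\qquad|z|=1 .
$$
We choose $P$ zero-free in the unit disc, with $P(0)>0$. It is then continuous in $(\eta,\Phi_0)$, and equals $1-\rho z$ at $\eta=0$. For $\zeta\in[-1/2,0]$, set
$$
\tilde f(z)=\frac{P(z)}{1-\rho z},\qquad f(z)=\tilde f(z)\,\frac{z-\zeta}{1-\zeta z}.
$$
The last factor has modulus one on the circle, so the kernel of $f$ in (10) is $\eta J^0$.

Let $(A_0,B_0)$ be the controllable companion pair with characteristic polynomial $\lambda^{d-2}(\lambda-\rho)(\lambda-\zeta)$. Its filters are the polynomials of degree at most $d$, divided by $(1-\rho z)(1-\zeta z)$. Since $d\ge7$, $f$ is the filter of a unique vector $v$.

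Let $\bar M$ be the information matrix of the noise-free system $(A_0,B_0)$ driven by a $p$-coded $\sigma$, with $p$ irrational. It is positive definite. Otherwise $\sigma$ would satisfy a linear recurrence and, taking finitely many values, would be periodic.

The last entry of $\bar Mv$ is $\sum_jf_jr_j(p)$. At $\eta=0$ and $p=0$, the correlations $r_0,r_1,r_2,\dots$ repeat the pattern $1,-\frac13,-\frac13$. The entry then equals $-1/3$ for $\zeta=0$ and $5/9$ for $\zeta=-1/2$. Fix $\eta>0$ and an irrational $p$ small enough to preserve these signs.

For small $s>0$, the matrix $R=\bar M-s\,e_{d+1}e_{d+1}^\top$ is positive definite for all $\zeta\in[-1/2,0]$, and the last entry of $Rv$ still changes sign. We can thus choose $\zeta$ so that $Rv=(h,0)$ with $h\in\mathbb R^d$. Then $h^\top v_x=v^\top Rv>0$. For $s'>0$, define
$$
H=\frac{hh^\top}{h^\top v_x}+s'\big(\|v_x\|^2I-v_xv_x^\top\big)\succ0 .
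$$
The matrix $R-Rvv^\top R/(v^\top Rv)$ is positive semidefinite with kernel $\mathbb Rv$. For small $s'$, the same is true of $R-\operatorname{diag}(H,0)$.

For all large $u$, the linear equation
$$
s\Sigma-u^{-2}\sum_{k\ge0}A_0^k\Sigma(A_0^k)^\top=H
$$
has a unique solution, which is close to $H/s$ and hence positive definite. Put
$$
A=\Sigma^{-1/2}A_0\Sigma^{1/2},\qquad B=\Sigma^{-1/2}B_0,\qquad G=\operatorname{diag}(\Sigma^{1/2},1).
$$
The matrix $M$ of the noisy system $\theta_0=[A\ B]$, driven by $u\sigma$, satisfies
$$
G(M-su^2I)G=u^2\big(R-\operatorname{diag}(H,0)\big).
$$
Its smallest eigenvalue is therefore simple, with eigenvector $Gv$, whose filter is $f$. By (10), the $p$-coded inputs are exactly the maximizers of the quadratic form in this direction. They are thus exactly the optimal open-loop designs for $\theta_0$.

We can also carry out the construction for irrationals $p_n\to p$ with $p_n\ne p$. Pass to a subsequence along which the roots $\zeta_n$ converge, and use their limit as the root $\zeta$ for $p$. The same $\eta,s,s',u$ then work for large $n$. This gives systems $\theta_n\to\theta_0$ whose optimal designs are $p_n$-coded.

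### C. Perturbing the System

Let $\theta$ be close to $\theta_0$. By compactness, any optimal matrix at $\theta$ is close to the optimal matrix at $\theta_0$. Its smallest eigenvalue is simple, and provides a certificate proportional to a vector close to $Gv$.

The kernel of this vector is $J_k=\omega^\top A^{k-1}B$, where $\omega$ depends continuously on the vector and on $\theta$. Up to a constant, we write $\eta^{-1}\sum_kJ_kr_k$ in the form (11), with the same $K$. The new coefficients depend continuously on $(\omega,A,B)$, and
$$
\Phi_k=4\eta^{-1}\omega^\top(I+A)^{-2}A^kB\qquad(k\ge5).
$$
At $\theta_0$, the eigenvalue $\rho$ is simple and strictly dominant. If $\tilde\rho$ is the corresponding eigenvalue at $\theta$, it follows that $\Phi_k/\tilde\rho^{\,k}\to1$ uniformly in $k\ge1$ as $\theta\to\theta_0$. So $\Phi$ remains strictly convex, and Section VI-A applies. The optimal designs at $\theta$ are the $p^\star(\theta)$-coded inputs, for a unique $p^\star(\theta)$. This is condition (b).

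Condition (a) holds because $M$ is affine in the $r_k$, with coefficients that decay exponentially together with their gradients in $\theta$.

For condition (c), let $v'$ be the vector whose filter at $\theta_0$ is $z(z-\zeta)/(1-\zeta z)$. The common unimodular factor cancels, and for all $p'\in[0,1]$,
$$
v'^\top M(p',\theta_0)\,Gv=\text{const}+u^2\sum_j\tilde f_j\,r_{j-1}(p').
$$
At $\eta=0$ the sum equals $r_1(p')$, whose slope is at most $-4/25$. Since $r_k$ is $O(k^2)$-Lipschitz, the slope stays bounded away from zero if $\eta$ was chosen small enough. This requirement does not involve $\zeta,s,s'$ or $u$.

The systems $\theta_n$ show that $p^\star$ is not constant near $\theta_0$, so Proposition 3 applies. When $p^\star$ is irrational, the frequency of repeats in long windows converges uniformly to the irrational number $1/(3+2p^\star)$. As in Section IV-B, this excludes periodic and finite-state inputs. We have established:

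**Theorem 4.** *For every $d\ge7$ there is $u_0$ such that the following holds for each $u\ge u_0$ and $\mathcal U=[-u,u]$. For a set of stable pairs $(A,B)\in\mathbb R^{d\times d}\times\mathbb R^d$ of positive Lebesgue measure, the optimal open-loop designs are exactly the $p$-coded inputs for one irrational $p=p(A,B)$. For these systems, $\tau^{\rm ol}$ satisfies (1) with $\Lambda^{\rm ol}$, and no periodic input, mixture of periodic inputs or finite-state Markov source attains $\Lambda^{\rm ol}$.*

Some lower bound on $u$ is necessary. For $u\le1$, independent fair signs give $\lambda_{\min}(M)=u^2$, and are optimal for every stable system.

## VII. Concluding remarks

We have determined the optimal bounded inputs for scalar systems with $0<a<1$, with and without feedback. We have also shown that aperiodic open-loop optima occupy sets of systems of positive measure. These results concern exact optimality: rational duty cycles close to $p^\star$ come arbitrarily near the optimal constant. We do not know whether aperiodic optima occur under a symmetric constraint in dimensions 2 to 6. It would also be useful to design a policy that learns the optimal duty cycle or threshold online, with finite-time guarantees.
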